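# Exact Decision Diagram Policies for Maximum Cut Cannot Be Both Small and Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal policy for an integer linear program with a fixed feasible set can be stored as a decision diagram, that is, an acyclic graph of sign tests on the cost vector. We prove a tradeoff between the size and the depth of such diagrams for maximum cut on the complete graph with $d$ vertices and arbitrary positive rational weights. Exhaustive search gives a diagram with $O(4^d)$ nodes. Yet every diagram of polynomial depth has $2^{\Omega(d^2/(\log^2 d\,\log\log d))}$ nodes, even with polynomial tests of degree up to $d/\log^4 d$. Moreover, every diagram with linear tests and $2^{O(d)}$ nodes has depth $2^{\Omega(d/\log^2 d)}$. These bounds are unconditional, allow bounded-error randomization, and already hold for deciding whether one given bisection is optimal. The hard weights have high precision, but polynomially many bits suffice when the tests are linear with integer coefficients of polynomial length. We also construct, for every binary program in dimension $n$, a linear diagram of polynomial depth with $2^{O(n\log n)}$ nodes. This determines the size needed for polynomial depth on maximum cut, up to logarithmic factors in the exponent.

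## 1. Introduction

We consider integer linear programs (ILPs)

$$\max_{\mathbf x\in\mathcal X}\ \mathbf c^{\mathrm T}\mathbf x \tag{P}$$

in which the finite set $\mathcal X\subseteq\mathbb Z^n$ is known in advance and the cost vector $\mathbf c$ is revealed at query time. Guyard, Oliveira, Schiffer, Uchoa and Vidal [1] proposed to compile $\mathcal X$ offline into a linear decision tree that maps each cost vector to an optimal solution. They showed that trees of polynomial depth exist whenever solutions have polynomial encoding length, and the trees they built answer queries orders of magnitude faster than classical methods.

### The Size of Fast Policies

What limits this approach is the object to be built and stored. The greedy construction of [1] processes over half a million nodes for the 64 cuts of a seven-vertex graph, and its authors name scalability as a main direction for future work. A policy must mention every vertex of $\operatorname{conv}(\mathcal X)$ that is uniquely optimal for some query, so a size of order $|\mathcal X|$ is usually unavoidable. It is natural to ask whether this is the only obstacle.

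> Given a feasible set $\mathcal X\subseteq\{0,1\}^n$, is there an exact policy whose depth is polynomial in $n$ and whose size is polynomial in $|\mathcal X|$?

### Decision Diagram Policies

Trees are a poor setting for this question, because they duplicate work. Finding the largest of $n$ numbers requires a tree of exponential size [2], but only $O(n^2)$ nodes once identical subtrees are merged. We therefore study *decision diagrams*, or branching programs, in which the tests form an acyclic graph. They correspond to the flattened `if-else` policies of [1] with `goto` statements allowed. A diagram with $S$ nodes can also be seen as an algorithm that keeps $\log S$ bits between tests and computes freely otherwise.

Sharing makes a large difference. Exhaustive search is a diagram with $O(|\mathcal X|^2)$ nodes, since it only remembers the current and the best solution. No count of solutions or of separating hyperplanes can thus give a negative answer. A proof has to exploit size and depth together.

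### Contributions

We answer the question in the negative for the cuts of the complete graph on $d$ vertices, where $n=\binom d2$ and $|\mathcal X|=2^{d-1}$. This is the feasible set of the Cut class of [1], taken here with positive costs, which gives maximum cut.

- We prove that every linear diagram of size $S\ge 2^d$ and depth $D\geq 4$ that is exact for all positive rational weights satisfies $\log S\cdot\log D\cdot\log\log D=\Omega(d^2/\log d)$. Polynomial depth thus requires a size that is nearly exponential in the dimension $n$, and superpolynomial in $|\mathcal X|$.
- We show that nonlinear tests and randomization do not remove the obstacle. The bound for polynomial depth holds for tests of degree up to $d/\log^4 d$, with error probability $1/3$, and for the problem of checking one fixed bisection.
- We construct, for every $\mathcal X\subseteq\{0,1\}^n$, a linear diagram of polynomial depth and size $2^{O(n\log n)}$. For maximum cut, this matches the lower bound up to logarithmic factors in the exponent.

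The lower bounds concern policies whose only memory is their current node. They do not cover algorithms that store real intermediate values.

Section 2 states the tradeoff and reduces it to a problem of finding a vector orthogonal to hidden rows. Section 3 proves the lower bound for that problem, and Section 4 gives the construction. Section 5 reviews related works, and Section 6 concludes. Logarithms are in base 2, and $[u]=\{1,\dots,u\}$.

## 2. A Size–Depth Tradeoff for Maximum Cut

We first state the main result. We then build cost vectors that hide a sequence of rows at widely separated scales, and show that a test of low degree uncovers only a few of these rows.

### 2.1. Model and Main Result

**Definition 2.1.** A *decision diagram* of degree $\delta\ge1$ is a finite rooted acyclic graph. Each internal node carries a real polynomial $p$ of degree at most $\delta$ and has three outgoing arcs, one for each sign of $p(\mathbf c)$. Each sink carries an output. The *size* is the number of nodes, and the *depth* is the largest number of tests performed on an input. The diagram is *linear* if $\delta=1$. A *randomized diagram* is a probability distribution over finitely many diagrams, each obeying the stated bounds on size, depth and degree.

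A sign vector $\mathbf s\in\{\pm1\}^d$ defines the cut $\mathbf x(\mathbf s)$ with entries $x_{ab}=(1-s_as_b)/2$ for $a<b$. It is a *bisection* if $|\sum_a s_a|\le1$. Bisections are exactly the maximum cuts for $\mathbf c=\mathbf 1$.

**Theorem 2.2.** *There is a constant $\gamma>0$ such that the following holds for all large enough $d$. Consider a randomized diagram of size $S$, depth $D$ and degree $\delta$ that performs one of the following tasks with probability at least $2/3$ on every rational $\mathbf c\in[\frac12,\frac32]^n$:*

1. *decide whether a fixed bisection $\mathbf s^\circ$ is a maximum cut;*
2. *return a maximum cut.*

*Set $m=\log S+d+(\delta-1)\,d\log d$ and $\lambda=\log(\delta D+4)$. Then*

$$m\,\lambda\log\lambda\ \ge\ \gamma\,\frac{d^2}{\log d}.$$

Substituting the parameters gives the following three regimes.

**Corollary 2.3.** *Under the assumptions of Theorem 2.2:*

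1. *if $D=d^{O(1)}$ and $\delta\le d/\log^4d$, then $\log S=\Omega\big(d^2/(\log^2d\,\log\log d)\big)$;*
2. *if $S=2^{O(d)}$ and $\delta=1$, then $\log D=\Omega(d/\log^2d)$;*
3. *if $\log S\le d^{2-\alpha}$ and $\delta\le d^{1-\alpha}$ for a fixed $\alpha\in(0,1)$, then $\log D=\Omega(d^\alpha/\log^3d)$.*

By the reformulation in [1, Section 2.4], the same bounds hold for diagrams that perform exact nearest neighbor search in the point set $\{2\mathbf x(\mathbf s)-\mathbf 1\}$. This covers searches that test membership in balls, since such tests have degree two.

### 2.2. Probe Programs

Fix a large integer $u$ and set $k=\lfloor u/(3\log u)\rfloor$. Let $R=(\mathbf r_1,\dots,\mathbf r_k)$ consist of independent uniform *rows* in $[u]^u$. The *level* of a vector $\mathbf y\in\mathbb R^u$ is the largest $\ell\in\{0,\dots,k\}$ such that $\mathbf y$ is orthogonal to $\mathbf r_1,\dots,\mathbf r_\ell$. If $\ell<k$, we say that row $\ell+1$ *rejects* $\mathbf y$.

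**Definition 2.4.** A *probe program* has a finite set of states, one of which is initial. Each state is either terminal or carries a nonzero vector of $\mathbb R^u$, called its *probe*. If the current probe has level $k$, the program stops and *wins*. If row $i$ rejects it, the next state is a function of the current state, of $i$, and of $\mathbf r_i$.

Each rejection reveals a whole row, so a program with enough memory wins within $k+1$ probes. The next result, proved in Section 3, shows what happens with less memory.

**Theorem 2.5.** *Let $m\ge u$. If a probe program with at most $2^m$ states wins within $N$ probes with probability at least $1/3$, then $m\,\lambda\log\lambda=\Omega(u^2/\log u)$, where $\lambda=\log(N+4)$.*

### 2.3. Hard Cost Vectors

Let $u=\lfloor d/4\rfloor$, and define $\mathbf y(\mathbf s)\in\{0,\pm1\}^u$ by $y_a=(s_a-s_{u+a})/2$. After relabeling the vertices, we may assume that $\mathbf y(\mathbf s^\circ)=\mathbf 0$. Every vector of $\{0,\pm1\}^u$ equals $\mathbf y(\mathbf s)$ for some bisection $\mathbf s$, because the last $d-2u\ge2u$ vertices can restore the balance.

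Let $\mathbb S$ be the space of symmetric $u\times u$ matrices. For $Q\in\mathbb S$, expand

$$\mathbf y(\mathbf s)^{\mathrm T}Q\,\mathbf y(\mathbf s)=\beta_0(Q)+\sum_{a<b}\beta_{ab}(Q)\,s_as_b,$$

and define the cost vector $\mathbf c(Q)$ by $c_{ab}=1+2\beta_{ab}(Q)$. The map $Q\mapsto\mathbf c(Q)$ is affine, and

$$\mathbf c(Q)^{\mathrm T}\big(\mathbf x(\mathbf s)-\mathbf x(\mathbf s^\circ)\big)=\mathbf 1^{\mathrm T}\big(\mathbf x(\mathbf s)-\mathbf x(\mathbf s^\circ)\big)-\mathbf y(\mathbf s)^{\mathrm T}Q\,\mathbf y(\mathbf s). \tag{2.1}$$

The hard instances are indexed by the rows $R$ and a sign $\sigma\in\{\pm1\}$. They use the following *parameters*, which do not depend on $(R,\sigma)$:

- vectors $\mathbf a_1,\dots,\mathbf a_k\in\mathbb Q^u$ with $\|\mathbf a_i\|_1\le\frac12$;
- a rational positive definite matrix $G\in\mathbb S$;
- positive rational numbers $\eta_0,\dots,\eta_k$.

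We set

$$Q_i=\mathbf r_i(\mathbf r_i+\mathbf a_i)^{\mathrm T}+(\mathbf r_i+\mathbf a_i)\mathbf r_i^{\mathrm T},\qquad M_{k+1}=\sigma G,\qquad M_i=Q_i+\eta_iM_{i+1},$$

and $\mathbf c_{R,\sigma}=\mathbf c(\eta_0M_1)$.

**Property 2.6.** *The bisection $\mathbf s^\circ$ is a maximum cut for $\mathbf c_{R,\sigma}$ if and only if $\sigma=+1$.*

*Proof.* For $\mathbf y\in\{0,\pm1\}^u$, the number $t=\mathbf r_i^{\mathrm T}\mathbf y$ is an integer and $|\mathbf a_i^{\mathrm T}\mathbf y|\le\frac12$. Hence $\mathbf y^{\mathrm T}Q_i\mathbf y=2t(t+\mathbf a_i^{\mathrm T}\mathbf y)\ge0$, with equality when $t=0$. If $\sigma=+1$, the right-hand side of (2.1) is therefore never positive.

Now let $\sigma=-1$. The map $\mathbf z\mapsto(\mathbf r_i^{\mathrm T}\mathbf z)_{i\le k}$ takes at most $(u^2+1)^k<2^u$ values on $\{0,1\}^u$. Subtracting two points with the same image gives a nonzero $\mathbf y\in\{0,\pm1\}^u$ orthogonal to all rows. For a bisection with $\mathbf y(\mathbf s)=\mathbf y$, the right-hand side of (2.1) equals $\eta_0\cdots\eta_k\,\mathbf y^{\mathrm T}G\mathbf y>0$. ∎

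### 2.4. From Polynomial Tests to Probes

A *form* is a homogeneous polynomial on $\mathbb S$. For a polynomial $f$ on $\mathbb S$ and $A\in\mathbb S$, let $\operatorname{in}_Af$ be the nonzero homogeneous component of lowest degree of $Q\mapsto f(A+Q)$, with $\operatorname{in}_A0=0$. Define

$$\mathcal N(\mathbf r)=\{\mathbf r\mathbf b^{\mathrm T}+\mathbf b\mathbf r^{\mathrm T}:\mathbf b\in\mathbb R^u\},\qquad \mathcal Z(f)=\{\mathbf r: f(A+\cdot)=f\ \text{ for all }A\in\mathcal N(\mathbf r)\}.$$

The set $\mathcal Z(f)$ is a linear subspace of $\mathbb R^u$. It is proper when $f$ is not constant, because the spaces $\mathcal N(\mathbf r)$ span $\mathbb S$.

**Property 2.7.** *Let $f$ be a form and $\mathbf r\in\mathbb R^u$.*

1. *If $\mathbf r\in\mathcal Z(f)$, then $\operatorname{in}_Af=f$ for all $A\in\mathcal N(\mathbf r)$.*
2. *If $\mathbf r\notin\mathcal Z(f)$, then for all $A\in\mathcal N(\mathbf r)$ outside a proper algebraic subset of $\mathcal N(\mathbf r)$, the form $\operatorname{in}_Af$ has smaller degree than $f$, and $\mathcal Z(\operatorname{in}_Af)\supseteq\mathcal Z(f)\cup\{\mathbf r\}$.*

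*Proof.* The first claim is immediate. For the second, choose a complement $\mathcal N'$ of $\mathcal N(\mathbf r)$ in $\mathbb S$. For $B\in\mathcal N(\mathbf r)$ and $B'\in\mathcal N'$, write $f(B+B')=\sum_\mu f^{(\mu)}(B,B')$, where $f^{(\mu)}$ is homogeneous of degree $\mu$ in $B'$. Let $\mu$ be the least index with $f^{(\mu)}\ne0$. Then $\mu<\deg f$, since otherwise $f$ would depend only on $B'$.

Outside a proper algebraic subset, $A$ satisfies $f^{(\mu)}(A,\cdot)\neq0$. For such $A$,

$$f(A+B+B')=f^{(\mu)}(A,B')+\text{terms of degree greater than }\mu\text{ in }(B,B').$$

So $\operatorname{in}_Af$ has degree $\mu$ and does not depend on $B$, which gives $\mathbf r\in\mathcal Z(\operatorname{in}_Af)$. Finally, a directional derivative that annihilates $f$ also annihilates every homogeneous component of $f(A+\cdot)$. Thus $\mathcal Z(f)\subseteq\mathcal Z(\operatorname{in}_Af)$. ∎

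**Proposition 2.8.** *Given finitely many diagrams of size $S$, depth $D$ and degree $\delta$, the parameters can be chosen so that every $\mathbf c_{R,\sigma}$ lies in $[\frac12,\frac32]^n$ and the following holds. For each diagram, there is a probe program with at most $S(ku^u+1)^{\delta-1}$ states that makes at most $\delta D$ probes. Whenever this program does not win on $R$, the diagram reaches the same sink on $\mathbf c_{R,+1}$ and $\mathbf c_{R,-1}$.*

*Proof.* To a node with test $p$, associate the forms

$$f_0=\operatorname{in}_0\,(p\circ\mathbf c),\qquad f_i=\operatorname{in}_{Q_i}f_{i-1}\quad(1\le i\le k).$$

- *Choice of parameters.* There are finitely many nodes and finitely many values of $R$. The affine map $\mathbf a_i\mapsto Q_i$ is onto $\mathcal N(\mathbf r_i)$, and $f_{i-1}$ does not depend on $\mathbf a_i$. We can therefore choose $\mathbf a_1,\dots,\mathbf a_k$ in this order so that $Q_i$ always avoids the exceptional set of Property 2.7 for $(f_{i-1},\mathbf r_i)$. We then choose $G$ so that $f_k(G)\ne0$ whenever $f_k\ne0$.

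  If $f_i(M_{i+1})\ne0$, then $f_{i-1}(Q_i+\eta_iM_{i+1})$ has the same sign for all small enough $\eta_i>0$. The same argument passes from $f_0(M_1)$ to $p(\mathbf c(\eta_0M_1))$. Choosing $\eta_k,\dots,\eta_0$ small enough, in this order, we obtain for every node and every $(R,\sigma)$

  $$\operatorname{sign}p(\mathbf c_{R,\sigma})=\operatorname{sign}f_k(\sigma G). \tag{2.2}$$

  This also holds when $p\circ\mathbf c=0$, as both sides vanish. A small $\eta_0$ places all costs in $[\frac12,\frac32]$.

- *Simulation of a test.* For each nonconstant form $f$, fix a nonzero $\mathbf y_f\in\mathcal Z(f)^\perp$ that is orthogonal to no point of the finite set $[u]^u\setminus\mathcal Z(f)$. A row is then orthogonal to $\mathbf y_f$ exactly when it lies in $\mathcal Z(f)$.

  The program maintains a form $f=f_i$ with $\mathbf r_1,\dots,\mathbf r_i\in\mathcal Z(f)$, starting from $i=0$. If $f$ is constant, then $f_k=f$. By (2.2), the outcome of the test is then known and independent of $\sigma$, and the program moves to the next node.

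  Otherwise, it probes $\mathbf y_f$. Either it wins, or some row $j>i$ rejects the probe. In the latter case $\mathbf r_1,\dots,\mathbf r_{j-1}\in\mathcal Z(f)$, so $f_{j-1}=f$. The program computes $f_j=\operatorname{in}_{Q_j}f$ from $j$ and $\mathbf r_j$. By Property 2.7, the invariant is preserved and the degree drops.

- *Resources.* Each test takes at most $\delta$ probes. A state consists of a node and of the pairs $(j,\mathbf r_j)$ received at this node, of which there are at most $\delta-1$ when a probe is made. Sinks are terminal states. Transitions that occur for no $R$ are defined arbitrarily. ∎

*Proof of Theorem 2.2.* The second task reduces to the first. Replace each sink by a linear test comparing its cut with $\mathbf s^\circ$, and accept if the two have equal weight. This adds two nodes and one linear test per input, which affects only the constant $\gamma$.

For the first task, apply Proposition 2.8 to the support of the randomized diagram, and draw $(R,\sigma)$ uniformly. Some diagram in the support is correct on $\mathbf c_{R,\sigma}$ with probability at least $2/3$. By Property 2.6, it errs for one of the two signs whenever its probe program does not win. This program thus wins with probability at least $1/3$. It has at most $2^m$ states and makes at most $\delta D$ probes, so Theorem 2.5 applies. ∎

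**Remark 2.9.** In general, the hard weights depend on the diagram, and we do not bound their length. Suppose however that all tests are linear, with integer coefficients of absolute value at most $2^L$. Take $\mathbf a_i=(\theta,\theta^2,\dots,\theta^u)$ and $\eta_i=\theta^{u^2}$. Let $G$ be the identity plus a symmetric matrix whose upper entries are the distinct powers $\theta,\dots,\theta^{u(u+1)/2}$.

Every test value is then a polynomial in $\theta$ with integer coefficients bounded by $2^Ld^{O(1)}$, and different $Q_i$ contribute to disjoint ranges of exponents. For a linear form $f$, the polynomial $f(Q_i)$ is nonzero exactly when $\mathbf r_i\notin\mathcal Z(f)$, and $f(G)$ is nonzero when $f\ne0$. For $\theta=2^{-L-O(\log d)}$, each of these polynomials has the sign of its lowest nonzero coefficient, so the proof of Proposition 2.8 goes through. Theorem 2.2 then requires correctness only on weights with $O(d^3(L+\log d))$ bits.

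## 3. Lower Bound for Probe Programs

The proof of Theorem 2.5 has a probabilistic part and a combinatorial part. The first shows that a program can rarely satisfy a row before that row has rejected a probe, wherever we start watching it. The second shows that every winning run with this property is long.

### 3.1. Probes That Precede a Rejection

Consider the run that starts from a given state. Let $e_i$ be the dimension spanned by the probes of level at least $i$ that come before the first probe rejected by row $i$. If row $i$ never rejects, all probes of level at least $i$ are counted.

**Proposition 3.1.** *For every starting state and every integer $K\ge1$,*

$$\Pr\Big[\sum_{i=1}^ke_i\ge K\Big]\le2^k\,u^{-K/2}.$$

*Proof.* Let $J\subseteq[k]$, and let $\ell_i\ge1$ be integers for $i\in J$. Denote by $E_J$ the event that $e_i\ge\ell_i$ for all $i\in J$. We claim that, for any fixed values of the rows outside $J$,

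$$\Pr[E_J]\le u^{-\sum_{i\in J}\ell_i}. \tag{3.1}$$

We use induction on $|J|$, the empty case being trivial.

Consider the *fictitious run* in which the rows of $J$ never reject, as if they were zero. This run is deterministic. Let $t$ be the first time at which, for some $i\in J$, the probes of fictitious level at least $i$ span a space $U$ of dimension $\ell_i$. Fix this $i$ and this $U$, and set $t=\infty$ if there is no such time.

On $E_J$, the real and fictitious runs have the same probes and levels up to time $t$. Indeed, a first disagreement at a time $t'\le t$ would be the first rejection by some row $j\in J$. Then $e_j$ would count only probes made before $t'$, and the minimality of $t$ would give $e_j<\ell_j$.

It follows that $E_J$ forces $t<\infty$ and $\mathbf r_i\perp U$. A point of $U^\perp$ is determined by $u-\ell_i$ suitable coordinates, so $\Pr[\mathbf r_i\perp U]\le u^{-\ell_i}$. Conditioning on $\mathbf r_i$ and applying the induction hypothesis to $E_{J\setminus\{i\}}\supseteq E_J$ proves (3.1).

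There are at most $2^{K+k}$ ways to write $K$ as a sum of $k$ nonnegative integers. A union bound gives the probability $2^{K+k}u^{-K}$, which is at most $2^ku^{-K/2}$ for $u\ge4$. ∎

### 3.2. A Doubling Argument

Now fix $R$ and a finite run with probes $\mathbf y_1,\dots,\mathbf y_N$. Let $e_i(\tau)$ be the quantity $e_i$ for the part of the run that starts at time $\tau$. For an interval $I\subseteq[N]$ and $0\le i\le k$, define

$$\rho_i(I)=\dim\operatorname{span}\{\mathbf y_t:\ t\in I,\ \mathbf y_t\text{ has level at least }i\}.$$

This quantity is nonincreasing in $i$. It is monotone and subadditive in $I$, and it grows by at most one when a probe is added. Row $i$ is *quiet in $I$* if it rejects no probe of $I$. Two facts follow from the definitions.

- **(F1)** If row $i$ is not quiet in $I$, then $\rho_{i-1}(I)\ge\rho_i(I)+1$. Indeed, the rejected probe is not orthogonal to $\mathbf r_i$, whereas all probes of level at least $i$ are.
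- **(F2)** If row $i$ is quiet in $I$ and $\tau\in I$, then $e_i(\tau)\ge\rho_i(I\cap[\tau,N])$.

The idea is to descend through the levels of an interval until its rank doubles, and then to split it in two. A long descent crosses many quiet rows. By (F2), these rows contribute to $\sum_ie_i(\tau)$ at earlier times $\tau$, which leaves less room for long descents further down.

**Proposition 3.2.** *Let $g\ge1$ and $h\ge2$ be integers with $2^{h-1}g\ge k$, and set $w=gh$. Let $I$ be an interval, $0\le j\le k$ and $B\ge0$. Suppose that $\rho_j(I)\ge w$ and that $\sum_{i\le j}e_i(\tau)\le B$ for all $\tau\in I$. Then*

$$\log|I|\ \ge\ \frac{j-2B/g}{4w}-1.$$

*Proof.* We use induction on $j$. The bound is trivial if $j-2B/g\le4w$, so assume $j>4w+2B/g$. For $a\in[h]$, let $I_a$ be the shortest prefix of $I$ with $\rho_j(I_a)=ag$.

- *Lengths of the descents.* We have $\rho_0(I_1)\ge2w$. Otherwise, by (F1), more than $j-2w$ of the rows $1,\dots,j$ would be quiet in $I_1$. Applying (F2) at the first time of $I$ would give $B\ge g(j-2w)$, contrary to our assumption. We may thus define

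  $$\Delta_a=\min\{\Delta\in\{w,\dots,j\}:\ \rho_{j-\Delta}(I_a)\ge2w\}.$$

  These numbers satisfy $k\ge\Delta_1\ge\dots\ge\Delta_h\ge w$. Since $2^{h-1}w\ge k$, there is an index $a\ge2$ with $\Delta_{a-1}\le2\Delta_a$. Fix such an index.

- *Contribution of the quiet rows.* At least $\Delta_a-2w$ rows $i$ with $j-\Delta_a<i\le j$ are quiet in $I_a$. This is vacuous if $\Delta_a=w$. Otherwise, minimality gives $\rho_{j-\Delta_a+1}(I_a)\le2w-1$. By (F1), at most $2w-1$ of the $\Delta_a-1$ rows $j-\Delta_a+2,\dots,j$ then fail to be quiet.

  For each such quiet row and each $\tau\in I_{a-1}$, (F2) and subadditivity give

  $$e_i(\tau)\ge\rho_j(I_a\setminus I_{a-1})\ge g.$$

  Set $j'=j-\Delta_{a-1}$ and $B'=B-g(\Delta_a-2w)$. All these quiet rows have index greater than $j'$. Hence $\sum_{i\le j'}e_i(\tau)\le B'$ for all $\tau\in I_{a-1}$, and in particular $B'\ge0$. Moreover,

  $$j'-\frac{2B'}g=j-\frac{2B}g+(2\Delta_a-\Delta_{a-1})-4w\ \ge\ j-\frac{2B}g-4w.$$

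- *Splitting.* Since $\rho_{j'}(I_{a-1})\ge2w$, we can split $I_{a-1}$ into its shortest prefix with $\rho_{j'}=w$ and a remainder with $\rho_{j'}\ge w$. The induction hypothesis applies to both parts with $(j',B')$. Each part has length at least $2^{(j-2B/g)/(4w)-2}$, and adding the two lengths proves the claim. ∎

### 3.3. Proof of Theorem 2.5

Let $K=\lceil4m/\log u\rceil$. By Proposition 3.1 and a union bound, the probability that the run from some state has $\sum_ie_i\ge K$ is at most $2^{m+k-2m}\le2^{k-u}$. The probability that the run from the initial state has $\sum_ie_i\ge\lceil k/4\rceil$ is at most $2^ku^{-k/8}$. Both tend to zero as $u$ grows.

Each suffix of a run is the run from some state. There is therefore a value of $R$ for which the program wins within $N$ probes, and

$$\sum_{i}e_i(\tau)\le K\quad\text{for all }\tau,\qquad\sum_ie_i(1)\le k/4.$$

Let $I$ be the whole run. Its last probe has level $k$, so every row that is quiet in $I$ has $e_i(1)\ge1$. At most $k/4$ rows are thus quiet in $I$. For $j=\lceil k/2\rceil$, (F1) gives

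$$\rho_j(I)\ge1+\lfloor k/2\rfloor-k/4\ge k/4.$$

Set $g=\lceil8K/k\rceil$ and $\xi=k/g$. Since $m\ge u$, we have $g=O(m/u)$, and so

$$\xi=\Omega\big(u^2/(m\log u)\big).$$

It remains to show that $\xi=O(\lambda\log\lambda)$. We may assume $\xi\ge2$. Take $h=\lceil\log\xi\rceil+1$ and $w=gh$. If $w\le k/4$, Proposition 3.2 applies with $B=K$. As $j-2K/g\ge k/4$, it yields

$$\log N\ \ge\ \frac{k}{16w}-1\ \ge\ \frac{\xi}{16(\log\xi+2)}-1.$$

If $w>k/4$, this inequality is trivial. In both cases $\xi/(\log\xi+2)\le16(\lambda+1)$, which gives $\xi=O(\lambda\log\lambda)$. ∎

## 4. Construction of Fast Policies of Near-Optimal Size

We now show that the size required by Corollary 2.3(1) is essentially sufficient.

**Theorem 4.1.** *For every nonempty $\mathcal X\subseteq\{0,1\}^n$ with $n\ge2$, there is a deterministic linear diagram of size $2^{O(n\log n)}$ and depth $O(n^4\log^2n)$ that solves (P) for all $\mathbf c\in\mathbb R^n$.*

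The policy is an interior-point method whose iterates are rounded to a small set. It remembers only a face, an iterate and a counter.

### 4.1. Local Norms

Let $F$ be a face of $\operatorname{conv}(\mathcal X)$ of positive dimension. Some $\dim F$ coordinates identify the points of $\operatorname{aff}F$. In these coordinates, each facet $\Gamma$ of $F$ is described by a determinant with entries in $\{0,\pm1\}$ at the vertices. This gives an affine function $\varphi_\Gamma$ on $\operatorname{aff}F$ whose zero set in $F$ is $\Gamma$, and whose values at the vertices of $F$ lie in $\{0,\dots,n!\}$.

For $\mathbf z$ in the relative interior of $F$ and $\mathbf e$ parallel to $F$, define

$$\|\mathbf e\|_{\mathbf z}=\max_\Gamma\frac{|\varphi_\Gamma(\mathbf z+\mathbf e)-\varphi_\Gamma(\mathbf z)|}{\varphi_\Gamma(\mathbf z)}.$$

The unit ball of this norm is $\{\mathbf e:\mathbf z\pm\mathbf e\in F\}$. Set

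$$A=3n,\qquad H=(A+1)\,n!,\qquad\varepsilon=\frac1{8(n+1)},\qquad\operatorname{gap}(\mathbf z)=\max_{\mathbf x\in F}\mathbf c^{\mathrm T}(\mathbf x-\mathbf z).$$

We say that $\mathbf z$ is *localizing* if every $\mathbf x\in F$ with $\mathbf c^{\mathrm T}\mathbf x\ge\mathbf c^{\mathrm T}\mathbf z$ satisfies $\|\mathbf x-\mathbf z\|_{\mathbf z}\le A$. We say that it is *deep* if $\varphi_\Gamma(\mathbf z)\ge1/(A+1)$ for all $\Gamma$. The second condition does not depend on $\mathbf c$. We use three facts.

- **(G1)** If $\mathbf z$ is the centroid of a compact convex set $C\subseteq F$ with $\dim C=\dim F$, then $\mathbf z-(\mathbf x-\mathbf z)/n\in C$ for all $\mathbf x\in C$. This is Minkowski's centroid inequality [3]. In particular, $\|\mathbf x-\mathbf z\|_{\mathbf z}\le n$ on $C$, and the centroid of $F$ is localizing.
- **(G2)** If $\mathbf z$ is localizing and $\varphi_\Gamma(\mathbf z)<1/(A+1)$, then every optimal vertex $\mathbf x$ of $F$ lies in $\Gamma$. Indeed, the integer $\varphi_\Gamma(\mathbf x)$ is at most $(A+1)\varphi_\Gamma(\mathbf z)<1$.
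- **(G3)** If $\mathbf z$ is deep, then $\|\mathbf x-\mathbf x'\|_{\mathbf z}\le H$ for all $\mathbf x,\mathbf x'\in F$. Hence $\mathbf z+(\mathbf x-\mathbf x')/H\in F$, and $\operatorname{gap}(\mathbf z)$ is at least $1/H$ times the range of $\mathbf c$ on $F$.

### 4.2. Improving and Rounding an Iterate

**Proposition 4.2.** *Let $\mathbf z$ be localizing. With $O(n\log n)$ linear tests, one can either detect that $\mathbf c$ is constant on $F$, or find a point $\mathbf z'$ in the relative interior of $F$ with the following property. Every $\mathbf z''$ with $\|\mathbf z''-\mathbf z'\|_{\mathbf z'}\le\varepsilon$ is localizing and satisfies $\operatorname{gap}(\mathbf z'')\le(1-2\varepsilon)\operatorname{gap}(\mathbf z)$.*

*Proof.* Among the bases contained in the unit ball of $\|\cdot\|_{\mathbf z}$, choose one, $(\mathbf e_a)$, of maximum volume. By Cramer's rule, all points of this ball have coordinates in $[-1,1]$.

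With $O(n)$ tests, find the signs of the numbers $\mathbf c^{\mathrm T}\mathbf e_a$ and an index attaining $\kappa=\max_a|\mathbf c^{\mathrm T}\mathbf e_a|$. If $\kappa=0$, then $\mathbf c$ is constant on $F$. Otherwise, determine each ratio $\mathbf c^{\mathrm T}\mathbf e_a/\kappa$ within $\varepsilon/(nA)$ by binary search. This gives a vector $\tilde{\mathbf c}$ with $\max_a|\tilde{\mathbf c}^{\mathrm T}\mathbf e_a|=1$ and

$$|(\mathbf c/\kappa-\tilde{\mathbf c})^{\mathrm T}\mathbf e|\le\varepsilon\qquad\text{whenever }\|\mathbf e\|_{\mathbf z}\le A. \tag{4.1}$$

Let $\mathbf z'$ be the centroid of

$$C=\{\mathbf x\in F:\ \|\mathbf x-\mathbf z\|_{\mathbf z}\le A,\ \ \tilde{\mathbf c}^{\mathrm T}(\mathbf x-\mathbf z)\ge0\},$$

and let $\omega=\max_{\mathbf x\in C}\tilde{\mathbf c}^{\mathrm T}(\mathbf x-\mathbf z)\ge1$. Applying (G1) to a maximizer gives $\tilde{\mathbf c}^{\mathrm T}(\mathbf z'-\mathbf z)\ge\omega/(n+1)=8\varepsilon\omega$. By (4.1), and since $\mathbf z$ is localizing,

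$$\mathbf c^{\mathrm T}(\mathbf z'-\mathbf z)\ge7\varepsilon\omega\kappa,\qquad\operatorname{gap}(\mathbf z')\le\operatorname{gap}(\mathbf z)\le(\omega+\varepsilon)\kappa\le2\omega\kappa.$$

Every $\mathbf e$ with $\|\mathbf e\|_{\mathbf z'}\le1$ satisfies $|\mathbf c^{\mathrm T}\mathbf e|\le\operatorname{gap}(\mathbf z')$. Therefore

$$\mathbf c^{\mathrm T}(\mathbf z''-\mathbf z)\ge5\varepsilon\omega\kappa\ge2\varepsilon\operatorname{gap}(\mathbf z),$$

which is the claimed decrease.

Finally, let $\mathbf x\in F$ satisfy $\mathbf c^{\mathrm T}\mathbf x\ge\mathbf c^{\mathrm T}\mathbf z''$. Then $\|\mathbf x-\mathbf z\|_{\mathbf z}\le A$, and (4.1) gives $\tilde{\mathbf c}^{\mathrm T}(\mathbf x-\mathbf z)\ge4\varepsilon$. So $\mathbf x\in C$, and $\|\mathbf x-\mathbf z'\|_{\mathbf z'}\le n$ by (G1). Since $\varphi_\Gamma(\mathbf z'')\ge(1-\varepsilon)\varphi_\Gamma(\mathbf z')$ for all $\Gamma$, we conclude that $\|\mathbf x-\mathbf z''\|_{\mathbf z''}\le(n+\varepsilon)/(1-\varepsilon)\le A$. ∎

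**Proposition 4.3.** *The polytope $\operatorname{conv}(\mathcal X)$ has $2^{O(n\log n)}$ faces. Moreover, there is a set $\mathcal G$ of $2^{O(n\log n)}$ points such that, for every face $F$ and every deep point $\mathbf z'$ of $F$, some $\mathbf z''\in\mathcal G\cap F$ satisfies $\|\mathbf z''-\mathbf z'\|_{\mathbf z'}\le\varepsilon$.*

*Proof.* Triangulate $\operatorname{conv}(\mathcal X)$ with vertices in $\mathcal X$, and project it injectively onto $q=\dim\operatorname{conv}(\mathcal X)$ coordinates. Each maximal simplex then has volume at least $1/q!$ inside the unit cube. There are thus at most $2^{n+1}n!$ simplices of all dimensions. Every face has the same affine hull as one of them, which bounds the number of faces.

Write $\mathbf z'=\sum_i\alpha_i\mathbf x_i$ in a simplex contained in $F$, with $\alpha_0$ the largest coefficient. Since $\mathbf z'\pm\alpha_i(\mathbf x_0-\mathbf x_i)\in F$, (G3) gives

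$$\|\mathbf x_0-\mathbf x_i\|_{\mathbf z'}\le\min\{1/\alpha_i,H\}.$$

Let $\nu=\varepsilon/n$. For $i\ge1$, replace $\alpha_i$ by zero if $\alpha_i\le\nu/H$, and otherwise round it down to a power of $1-\nu$. Transfer the removed weight to $\mathbf x_0$. Each of these at most $n$ changes has norm at most $\nu$, so the resulting point $\mathbf z''$ is close enough. Each rounded coefficient takes one of $n^{O(1)}$ values, so only $2^{O(n\log n)}$ points arise. ∎

### 4.3. Proof of Theorem 4.1

The policy maintains a face $F$ that contains an optimal solution, together with a localizing point $\mathbf z$. It starts from $F=\operatorname{conv}(\mathcal X)$. On entering a face, it returns that face if it is a vertex, and otherwise takes its centroid as $\mathbf z$. It then repeats the following steps.

1. If $\mathbf z$ is not deep, enter the facet given by (G2).
2. Otherwise, apply Proposition 4.2. If $\mathbf c$ is constant on $F$, return any vertex of $F$.
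3. If $\mathbf z'$ is not deep, enter the facet given by (G2) for $\mathbf z'$. Otherwise, replace $\mathbf z$ by the point $\mathbf z''$ of Proposition 4.3.

The gap starts below the range of $\mathbf c$ on $F$ and shrinks by a factor $1-2\varepsilon$ per iteration. By (G3), the policy stays on each face for $O(\varepsilon^{-1}\log H)=O(n^2\log n)$ iterations. It visits at most $n$ faces of positive dimension and makes $O(n\log n)$ tests per iteration, which gives the depth.

Between iterations, the state consists of $F$, of $\mathbf z$ and of an iteration counter, which makes the graph acyclic. The point $\mathbf z$ is the centroid of $F$ or belongs to $\mathcal G$. There are thus $2^{O(n\log n)}$ states, each carrying a tree with $2^{O(n\log n)}$ nodes. ∎

Together with Corollary 2.3, this has the following consequence.

> For every fixed $C\ge9$, the smallest exact linear diagram of depth at most $d^C$ for maximum cut with positive weights has size $S$, where
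> $$\Omega\Big(\frac{d^2}{\log^2d\,\log\log d}\Big)\ \le\ \log S\ \le\ O(d^2\log d).$$

## 5. Related Works on Policy Size and Memory

*Depth of decision trees.* Polynomial-depth trees for NP-hard problems go back to Meyer auf der Heide [4], and Kane, Lovett and Moran [5] made them much shallower. Cohen-Addad et al. [6] optimize over any binary feasible set with $\tilde O(n\log|\mathcal X|)$ comparisons. For maximum cut, a tree of this depth may have $2^{\tilde O(d^3)}$ nodes, against $2^{O(d^2\log d)}$ in Theorem 4.1. The first task of Theorem 2.2 is a polyhedral decision problem in the sense of Yao and Rivest [7], whose face counts bound the depth alone.

*Time–space tradeoffs.* Tradeoffs are known for sorting with linear queries [8], for element distinctness with comparisons [9], for decision problems on general branching programs [10], and for range emptiness in partition graphs [11]. These bounds are polynomial. We know of no earlier superpolynomial depth bound for linear or algebraic diagrams on an explicit optimization problem, at sizes exceeding that of exhaustive search.

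*Memory in learning and convex optimization.* Raz [12] proved that learning parities needs quadratic memory or exponentially many samples. Marsden, Sharan, Sidford and Valiant [13] showed that finding many vectors orthogonal to a random matrix requires either memory or repeated access to its rows. Blanchard [14] nested such constraints in layers and obtained query bounds exponential in the number of layers. Stronger tradeoffs have followed [15, 16].

These are the closest works to ours. Probe programs borrow their use of hidden orthogonality constraints, and the layering of [14]. In those works, however, the instance is accessed through samples or through an oracle chosen by the adversary. Here the feasible set is explicit, and the policy may reread its input with any test it likes. The reduction of Section 2 is what connects the two settings.

*Techniques.* Lowest-order terms along a chain of subspaces appear in the algebraic tree bounds of Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [17]. Turning a memory bound into a constraint on every suffix of a run resembles the pebbling analysis of Dwork, Naor and Wee [18]. The doubling argument is in the spirit of Lengauer and Tarjan [19]. The unit balls of Section 4 are Macbeath regions, which Arya, da Fonseca and Mount [20] arranged in an acyclic graph for approximate polytope membership.

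## 6. Conclusion and Perspectives

For maximum cut, the large size of fast exact policies is not an artifact of a synthesis method or of the tree format. It persists under sharing, randomization and tests of nearly linear degree. Up to logarithmic factors, the exponent of the required size is the dimension of the cost vector, which is about the square of $\log|\mathcal X|$.

From a theoretical standpoint, the tradeoff is nearly tight only at polynomial depth. We do not know whether a linear diagram of size $2^{d^{2-\alpha}}$, for some fixed $\alpha>0$, can have depth $2^{o(d)}$. Our reduction also relies on the quadratic structure of cuts, and the corresponding question for the traveling salesman problem remains open.

From a methodological standpoint, the result indicates what a scalable policy must give up. It may store intermediate values, return approximate solutions, or restrict the precision of the costs. In the last case, comparable lower bounds would be hard to prove. A linear diagram can read any bit of a $b$-bit integer weight using $O(2^b)$ nodes. A superpolynomial depth bound at size $2^{O(d)}$ for weights with $O(d)$ bits would therefore imply $\mathrm{NP}\not\subseteq\mathrm{L/poly}$.

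## References

1. T. Guyard, C. Oliveira, M. Schiffer, E. Uchoa, T. Vidal. *Linear decision tree policies for integer linear programs.* arXiv:2605.02582, 2026.
2. D. Grigoriev, M. Karpinski, A. C. Yao. *An exponential lower bound on the size of algebraic decision trees for MAX.* Comput. Complexity 7, 1998.
3. T. Bonnesen, W. Fenchel. *Theorie der konvexen Körper.* Springer, 1934.
4. F. Meyer auf der Heide. *A polynomial linear search algorithm for the n-dimensional knapsack problem.* J. ACM 31, 1984.
5. D. M. Kane, S. Lovett, S. Moran. *Near-optimal linear decision trees for k-SUM and related problems.* J. ACM 66, 2019.
6. V. Cohen-Addad et al. *Combinatorial optimization using comparison oracles.* arXiv:2511.15142, 2025.
7. A. C. Yao, R. L. Rivest. *On the polyhedral decision problem.* SIAM J. Comput. 9, 1980.
8. A. C. Yao. *On the time-space tradeoff for sorting with linear queries.* Theoret. Comput. Sci. 19, 1982.
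9. A. Borodin, F. Fich, F. Meyer auf der Heide, E. Upfal, A. Wigderson. *A time-space tradeoff for element distinctness.* SIAM J. Comput. 16, 1987.
10. P. Beame, M. Saks, X. Sun, E. Vee. *Time-space trade-off lower bounds for randomized computation of decision problems.* J. ACM 50, 2003.
11. J. Erickson. *Space-time tradeoffs for emptiness queries.* SIAM J. Comput. 29, 2000.
12. R. Raz. *Fast learning requires good memory: a time-space lower bound for parity learning.* FOCS, 2016.
13. A. Marsden, V. Sharan, A. Sidford, G. Valiant. *Efficient convex optimization requires superlinear memory.* arXiv:2203.15260, 2022.
14. M. Blanchard. *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems.* arXiv:2404.06720, 2024.
15. M. Menart, A. Nikolov, O. Shamir. *Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory.* arXiv:2607.24827, 2026.
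16. J. Yu, M. Blanchard. *Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems.* arXiv:2611.29320, 2026.
17. D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, R. Smolensky. *A lower bound for randomized algebraic decision trees.* STOC, 1996.
18. C. Dwork, M. Naor, H. Wee. *Pebbling and proofs of work.* CRYPTO, 2005.
19. T. Lengauer, R. E. Tarjan. *Asymptotically tight bounds on time-space trade-offs in a pebble game.* J. ACM 29, 1982.
20. S. Arya, G. D. da Fonseca, D. M. Mount. *Optimal approximate polytope membership.* arXiv:1612.01696, 2016.
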